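\documentclass[onecolumn,prl,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Criticality and mutual information in excitable networks with weak links: a half-bit law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dynamic range of an excitable network is predicted to peak when the largest eigenvalue $\lambda$ of its connectivity matrix is one. Larremore, Shew and Restrepo suggested that the mutual information between stimulus and response peaks there too. Here we compute this information for the stochastic two-state Kinouchi-Copelli model on arbitrary networks with bounded weighted degrees, in the limit of many weak links. The response is the instantaneous state of all nodes. We prove that an undirected network gains at most half a bit over uncoupled nodes in two regimes. The first is weak stimuli of any fixed duration, for every $\lambda$. The second is sustained stimuli of any strength, for $\lambda\le1$, and for larger $\lambda$ if the mean activity relaxes to a stable steady state. The constant is sharp in both. In the first regime the optimal undirected networks are exactly the homogeneous ones with $\lambda=1$. In the second, coupling multiplies the Fisher information by at most twice the largest Hill exponent of the nodes, so a square-root response cancels the gain. Heterogeneous critical networks can be less informative than uncoupled nodes, whereas directed networks with $\lambda=0$ can gain arbitrarily many bits.
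\end{abstract}

\maketitle

A sensory network is useful to the extent that its activity reveals the stimulus. For networks of excitable nodes this ability is commonly measured by the {\it dynamic range}, the span of intensities over which the mean response changes appreciably. Theory \cite{KC} and experiment \cite{Shew09} place the maximum of the dynamic range at the onset of self-sustained activity. Larremore, Shew and Restrepo \cite{LSR} identified this critical point with the condition $\lambda=1$ on the largest eigenvalue of the connectivity matrix, and found that homogeneous topologies perform best. They suggested that $\lambda=1$ also gives the peak of the mutual information between stimulus and response, and left this open. A peak near criticality has been seen in simulations and in cortical tissue \cite{BP,Shew11}. However, a critical network amplifies its own noise along with the stimulus, and the mean response does not show which effect wins. In this Letter we determine the mutual information for general networks with many weak links and optimize it over all topologies. For weak stimuli of fixed duration, the best undirected networks are indeed critical and homogeneous, but they improve on uncoupled nodes by less than half a bit. The same ceiling holds for sustained stimuli when $\lambda\le1$. Directed networks escape it without being critical.

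We use the two-state Kinouchi-Copelli model analyzed in Ref.~\cite{LSR}. Each of $N$ nodes is resting ($x_i=0$) or excited ($x_i=1$). Given the present state $x$, the nodes update independently, and node $i$ is excited at the next step with probability
\begin{equation}\label{model}
q_i(x)=(1-x_i)G_i(x),\qquad G_i(x)=1-(1-\eta)\prod_j(1-A_{ij}x_j).
\end{equation}
Here $\eta=1-e^{-h}$ is the stimulus, and $\lambda$ is the Perron eigenvalue of $A$. Throughout, $A_{ii}=0$, $0\le A_{ij}\le a\le\frac12$, and all row and column sums of $A$ are at most $D$. The network is {\it undirected} if $A=A^\top$, and {\it homogeneous} if in addition all degrees $d_i=\sum_jA_{ij}$ are equal. Short loops, communities and degree correlations are unrestricted. We write $\av{\cdot}$ for an average over nodes, $\one$ for the vector of ones, and $\|\cdot\|$ for the Euclidean or operator norm. Products, quotients and functions of vectors are taken entrywise.

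The network starts at rest, $x^0=0$, and the stimulus acts for $T$ steps. The response is the whole configuration $x^T$, so upper bounds on its information also apply to the fraction of excited nodes. The stimulus $h$ is drawn from a density $\nu$ supported in a compact interval $\mathcal H\subset(0,\infty)$, with $\sqrt\nu\in C^1(\mathbb R)$. The corresponding range of $\eta$ is $[\eta_{\min},\eta_{\max}]$. Let $I_T$ be the mutual information between $h$ and $x^T$ in bits, and let
\[
J_T(h)=\frac1N\,\E\big[(\partial_h\ln \mathbb P_h(x^T))^2\big]
\]
be the Fisher information per node. A superscript $0$ on these quantities refers to $N$ uncoupled nodes. The {\it information gain} is $\Delta I_T=I_T-I_T^0$. We work in the limit of many weak links, $N\to\infty$ and $a\to0$ at arbitrary relative rates, with $D$, $T$ and $\nu$ fixed. In the theorems, $o(1)$ denotes a term that vanishes in this limit uniformly over networks.

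In Ref.~\cite{LSR} the mean response was studied by treating nodes as independent. For weak links this gives the recursion
\begin{equation}\label{mf}
p^t=(1-p^{t-1})g^t,\qquad g^t=1-\exp(-h-Ap^{t-1}),\qquad p^0=0 .
\end{equation}
Information depends on the correlations that Eq.~(\ref{mf}) omits. To describe them, put $b^t=(1-p^{t-1})(1-g^t)$, and let $M_t=-\diag(g^t)+\diag(b^t)A$ be the Jacobian of Eq.~(\ref{mf}). Starting from $\phi_0=0$ and $\Sigma_0=0$, define
\begin{equation}\label{lna}
\phi_t=M_t\phi_{t-1}+b^t,\qquad
\Sigma_t=M_t\Sigma_{t-1}M_t^\top+\diag(b^tg^t),\qquad
\hat J_T=\frac1N\phi_T^\top\Sigma_T^{-1}\phi_T .
\end{equation}
Thus $\phi_t=\partial_hp^t$ is the sensitivity, $\Sigma_t$ is the covariance in the linear noise approximation, and $\hat J_T$ is the familiar linear Fisher information \cite{Beck}. In general, linear Fisher information is only a lower bound, since a nonlinear decoder can exploit higher correlations. Our first result shows that here no decoder does better to leading order.

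\medskip\noindent{\bf Theorem 1.} {\it For every network, directed or not, and every $h\in\mathcal H$,
\begin{equation}\label{exact}
|J_T-\hat J_T|\le C\sqrt a,
\end{equation}
where $C$ depends only on $D$, $T$ and $\mathcal H$. If also $\av{\phi_T}\ge c_0$ on $\mathcal H$ for a fixed $c_0>0$, then
\begin{equation}\label{MI}
I_T=\mathcal S(h)+\frac12\int\nu(h)\log_2\frac{N\hat J_T(h)}{2\pi e}\,dh+o(1),
\end{equation}
where $\mathcal S$ denotes differential entropy.}

\medskip
We prove Theorem 1 after drawing its consequences. Symmetry of $A$ will enter through the Schur test: if $B$ is symmetric with nonnegative entries and $z$ is a positive vector, then, as quadratic forms,
\begin{equation}\label{schur}
B\preceq\diag(Bz/z).
\end{equation}
This follows by summing $2w_iw_j\le w_i^2z_j/z_i+w_j^2z_i/z_j$ against $B_{ij}$.

We start with weak stimuli, for which a linear analysis suffices. Let $\mu_t=\sum_{n=0}^{t-1}A^n\one$, and for a vector $w$ write $w_k=(A^\top)^kw$. Define
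\begin{equation}\label{gamma}
\gamma_T=\max_{w\ne0}\frac{\big(\sum_{k=0}^{T-1}\av{w_k}\big)^2}{Q(w)},\qquad
Q(w)=\sum_{k=0}^{T-1}\av{\mu_{T-k}\,w_k^2}.
\end{equation}

\medskip\noindent{\bf Theorem 2.} {\it Fix $D$ and $T\ge2$. For sufficiently small $\eta_{\max}$, every network satisfies
\begin{equation}\label{weak}
\Delta I_T=\tfrac12\log_2\gamma_T+O(\eta_{\max})+o(1),
\end{equation}
where the implied constant depends only on $D$ and $T$. Every undirected network, whatever its $\lambda$, satisfies
\begin{equation}\label{weakbound}
\frac1{\gamma_T}\ge\frac{T+1}{2T}+\frac{\av{(d-1)^2}}{2T^2(1+\lambda^2)} .
\end{equation}
Among undirected networks, therefore, $\gamma_T\le 2T/(T+1)<2$, with equality if and only if the network is homogeneous and $\lambda=1$.}

\medskip\noindent{\it Proof.} Induction in Eq.~(\ref{mf}) shows that $p^t$ and $g^t$ both equal $h\mu_t+O(h^2)$. Hence $b^t=\one+O(h)$ and $\phi_T=\mu_T+O(h)$ entrywise. In operator norm, $M_t=A+O(h)$ and
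\[
\Sigma_T/h=\sum_{k=0}^{T-1}A^k\diag(\mu_{T-k})(A^\top)^k+O(h).
\]
The sum has bounded norm and dominates the identity, so $h\hat J_T=\gamma_T+O(h)$, with $\gamma_T$ bounded away from zero. Uncoupled nodes have $\gamma_T=1$. Since $\av{\phi_T}\ge\frac12$ for small $h$, Eq.~(\ref{MI}) gives Eq.~(\ref{weak}).

Now let $A$ be symmetric. Applying Eq.~(\ref{schur}) with $B=A^n$ and $z=\one$ gives
\[
\av{\mu_{T-k}w_k^2}\ge\sum_{n=0}^{T-1-k}\av{w_k\,A^nw_k}=\sum_{l=k}^{T-1}\av{w_kw_l}.
\]
Take a maximizer in Eq.~(\ref{gamma}), scaled so that $\sum_k\av{w_k}=T$. Summing over $k$,
\[
\frac{T^2}{\gamma_T}\ge\frac12\Big\langle\Big(\sum_kw_k\Big)^2\Big\rangle+\frac12\sum_k\av{w_k^2}
\ge\frac{T^2+T}2+\frac12\sum_k\av{(w_k-1)^2}.
\]
Since $d-\one=A(\one-w_0)+(w_1-\one)$ and $\|A\|=\lambda$, the last sum is at least $\av{(d-1)^2}/(1+\lambda^2)$. This proves Eq.~(\ref{weakbound}). If $d=\one$, then $w=\one$ attains $2T/(T+1)$. \hfill$\square$

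\medskip
For a homogeneous network $w=\one$ is optimal at every $\lambda$, and $\gamma_T=(1+\lambda)(1-\lambda^T)/(1-\lambda^{T+1})$. As $T\to\infty$ this tends to $1+\min(\lambda,1/\lambda)$. The predicted peak at $\lambda=1$ thus becomes a cusp, and its height is half a bit.

The enlarged dynamic range of a critical network is a nonlinear, steady-state effect, so we turn to sustained stimuli of arbitrary strength. Let $p$ be a fixed point of Eq.~(\ref{mf}), with associated $g$, $b$ and $M$. We say that the network {\it relaxes}, with constants $K$ and $\rho<1$, if for each $h\in\mathcal H$ there is such a fixed point with
\begin{equation}\label{relax}
\|p^t-p\|\le K\rho^t\sqrt N,\qquad \|M_{t+k}\cdots M_{t+1}\|+\|M^k\|\le K\rho^k\qquad(t,k\ge0).
\end{equation}
The stationary version of Eq.~(\ref{lna}) is then
\[
\phi=(I-M)^{-1}b=\partial_hp,\qquad \Sigma=\sum_{k\ge0}M^k\diag(bg)(M^\top)^k,\qquad \hat J_\infty=\frac1N\phi^\top\Sigma^{-1}\phi .
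\]
At a fixed point $p=g/(1+g)$ and $b=1-2p$, so each node saturates at $p_i=\frac12$. The slope of its Hill plot is
\begin{equation}\label{hill}
m_i=\frac{d\ln[p_i/(\frac12-p_i)]}{d\ln[\eta/(1-\eta)]}=\frac{\eta\phi_i}{p_ib_i}.
\end{equation}
This exponent is one for an uncoupled node. Smaller values mean a flatter curve and hence a wider dynamic range. Let $m=\max_im_i$.

\medskip\noindent{\bf Theorem 3.} {\it Every undirected network with $\lambda\le1$ relaxes, with constants depending only on $D$ and $\mathcal H$. Among undirected networks that relax with given constants, whatever their $\lambda$, we have $\hat J_T\to\hat J_\infty$ uniformly as $T\to\infty$, and
\begin{equation}\label{steady}
\frac{\hat J_\infty}{\hat J^0_\infty}\le\frac{2\min(1,m)}{1+\sqrt\eta}.
\end{equation}
Consequently, for these networks and for every $\nu$,
\begin{equation}\label{half}
\limsup_{T\to\infty}\ \limsup_{N\to\infty,\ a\to0}\ \Delta I_T\le\tfrac12 .
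\end{equation}
No smaller constant works for all $\nu$, even among homogeneous networks with $\lambda<1$.}

\medskip\noindent{\it Proof.} We first prove Eq.~(\ref{steady}). The matrix
\[
W=-\diag(g)+\diag(\sqrt b)\,A\,\diag(\sqrt b)
\]
is symmetric and similar to $M$, so its spectrum lies in $(-1,1)$. In terms of $W$,
\[
N\hat J_\infty=\sqrt b^{\,\top}(I-W)^{-1}\Big[\sum_{k\ge0}W^k\diag(g)W^k\Big]^{-1}(I-W)^{-1}\sqrt b .
\]
Suppose that for some $\kappa>0$
\begin{equation}\label{gap}
I-W\succeq\kappa\diag(1/g),
\end{equation}
which says that slow relaxation requires strong noise. Inverting gives $\diag(g)\succeq\kappa(I-W)^{-1}$. The bracket therefore dominates $\kappa(I-W)^{-2}(I+W)^{-1}$, and
\begin{equation}\label{Jbound}
\kappa\hat J_\infty\le\frac1N\sqrt b^{\,\top}(I+W)\sqrt b=\av{b(1-g)}+\av{b\,Ab}.
\end{equation}
Put $\xi=Ap$. Because $1-g=(1-\eta)e^{-\xi}$, we have $g-\eta=(1-g)(e^\xi-1)\ge(1-g)\xi$. Also $b/p=(1-g)/g$. Hence Eq.~(\ref{schur}) with $z=p$ gives
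\begin{equation}\label{key}
\diag(\sqrt b)\,A\,\diag(\sqrt b)\preceq\diag(b\xi/p)\preceq\diag(1-\eta/g).
\end{equation}
The right side of Eq.~(\ref{Jbound}) is thus at most $\av{b(2-g-\eta/g)}$. Using $g+\eta/g\ge2\sqrt\eta$ and $b\le(1-\eta)/(1+\eta)$, we obtain
\[
\hat J_\infty\le\frac{2(1-\sqrt\eta)(1-\eta)}{\kappa(1+\eta)},\qquad\text{whereas}\qquad
\hat J_\infty^0=\frac{(1-\eta)^2}{\eta(1+\eta)^2}.
\]
There are two admissible values of $\kappa$. By Eq.~(\ref{key}), $I-W\succeq\diag(g+\eta/g)$, and since $g\ge\eta$ we may take $\kappa=\eta(1+\eta)$. For the second value, note that $\phi$ solves
\begin{equation}\label{phi}
[\diag((1+g)/b)-A]\,\phi=\one .
\end{equation}
This matrix is positive definite with nonpositive off-diagonal entries. Its inverse is therefore nonnegative, and $\phi>0$. Equation~(\ref{schur}) with $z=\phi$ gives $I-W\succeq\diag(b/\phi)$. By Eq.~(\ref{hill}), $b_i/\phi_i=\eta(1+g_i)/(g_im_i)$, so we may also take $\kappa=\eta(1+\eta)/m$. The two choices give Eq.~(\ref{steady}).

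Next we prove relaxation for $\lambda\le1$, by a comparison of the kind used for asynchronous iterations \cite{CM}. A fixed point $p\in[0,1]^N$ exists by Brouwer's theorem. Set $\bar g=1-(1-\eta_{\max})e^{-D}$ and $\beta=[1-(1-\bar g)\eta_{\min}]^{1/2}<1$. For $t\ge1$ we have $p^t\le g^t\le\bar g$ and $1-p^t\le\beta^2$, and the same bounds hold at the fixed point. If two vectors $p',p''$ produce inputs $g_i'\le g_i''$ at node $i$, then
\[
(1-p_i'')g_i''-(1-p_i')g_i'=g_i'(p_i'-p_i'')+(1-p_i'')(g_i''-g_i'),\qquad
g_i''-g_i'\le(1-g_i')(A|p''-p'|)_i .
\]
Thus $|p^{t+1}-p|\le L|p^t-p|$ entrywise for $t\ge1$, where $L=\Gamma+\beta^2(I-\Gamma)A$ and $\Gamma$ is a diagonal matrix, depending on $t$, with entries in $[0,\bar g]$. Matrices of this form also dominate $|M|$ and $|M_t|$, $t\ge2$. Let $Y=\sum_{k\ge0}(\beta A)^k$. Entrywise, $Y\ge I$ and $\beta AY\le Y$, so $LY\le\rho Y$ with $\rho=\bar g+\beta(1-\bar g)<1$. Any product of $k$ such matrices is therefore dominated by $\rho^kY$. Since $\|Y\|\le1/(1-\beta)$, Eq.~(\ref{relax}) follows.

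We now show that Eq.~(\ref{relax}) implies $\hat J_T\to\hat J_\infty$. All estimates are uniform in the network and in $h$. The series for $\phi_T/\sqrt N$, $\Sigma_T$ and their stationary versions can be truncated after $k$ terms with error $O(\rho^k)$ in norm. Each retained term is a product of matrices with bounded absolute row and column sums, and $\|g^t-g\|+\|b^t-b\|=O(\rho^t\sqrt N)$. Comparing the factors one at a time gives
\[
\|\phi_T-\phi\|\le\epsilon_T\sqrt N,\qquad\|(\Sigma_T-\Sigma)z\|\le\epsilon_T\sqrt N\max_i|z_i|,\qquad\epsilon_T\to0 .
\]
The spectra of $\Sigma_T$ and $\Sigma$ lie in a fixed compact subinterval of $(0,\infty)$. Approximate the inverse on this interval by a polynomial, and truncate the series again. For each $\delta>0$, this places $w=\Sigma^{-1}\phi$ within $\delta\sqrt N$ of a vector whose entries are bounded by a constant $C_\delta$. Hence $\|\Sigma_Tw-\phi_T\|/\sqrt N\to0$, and so $\hat J_T\to\hat J_\infty$. The matrix in Eq.~(\ref{phi}) is positive definite with bounded norm. Thus $\av\phi$, and with it $\av{\phi_T}$ for large $T$, is bounded away from zero. Equations~(\ref{MI}) and (\ref{steady}) now give Eq.~(\ref{half}).

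Finally, for a homogeneous network $M\one=\omega\one$ with $\omega=\lambda b-g$, and
\begin{equation}\label{hom}
\hat J_\infty=\frac{b(1+\omega)}{g(1-\omega)},\qquad h=-\ln(1-g)-\frac{\lambda g}{1+g}.
\end{equation}
For $\lambda<1$ and $h\to0$ we have $g\sim h/(1-\lambda)$ and $\omega\to\lambda$, so $\hat J_\infty/\hat J_\infty^0\to1+\lambda$. Taking $\lambda$ close to one and then $\eta_{\max}$ small proves sharpness. \hfill$\square$

\medskip
It is useful at this point to compare with earlier work. Exactly at $\lambda=1$, Eq.~(\ref{hom}) gives $h\sim\frac32g^2$, the square-root law of Ref.~\cite{KC}. It also gives $1-\omega\sim3g$, so that $\hat J_\infty/\hat J^0_\infty\to1$. Under sustained weak stimuli, the homogeneous critical network is thus no more informative than uncoupled nodes. Equation~(\ref{steady}) shows that this is general: an undirected network that relaxes with $m\le\frac12$ loses information. The preference for slightly subcritical coupling agrees with the numerical and Fokker-Planck results of Azizpour {\it et al.}\ \cite{Aziz} for a related model on random networks. Cassandro {\it et al.}\ \cite{CGL} showed that a different measure of transmission is not maximal at the critical point of the one-dimensional contact process. Limits on the benefit of cooperative coupling are also known for chemical sensors \cite{Skoge,Venn}. The closest precedent for a bound over a whole class of topologies is due to Ganguli {\it et al.}\ \cite{GHS}. They showed that in linear networks with additive noise the total Fisher memory is one for normal matrices, but can be large for feedforward ones. With additive noise, however, the information about a sustained stimulus can diverge at the edge of stability \cite{Barzon}. Our ceiling arises because excitable nodes generate their own noise, as expressed by Eq.~(\ref{gap}).

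We now confirm that Eq.~(\ref{lna}) describes the stochastic model by proving Theorem 1. The idea is that the mean gradient of {\it any} observable evolves backward in time under the matrices $M_t^\top$, with an error controlled by the observable's variance alone. Below, $C$ depends only on $D$, $T$ and $\mathcal H$, and in step (vii) also on $c_0$. The quantities $G_i$, $g_i^t$, $1-G_i$, $1-g_i^t$ and $1-p_i^t$ are all at least $1/C$, and $\|A\|\le D$. We write $\|Z\|_2=(\E Z^2)^{1/2}$ and $G_i^t=G_i(x^{t-1})$. For a function $\Psi$ of the state, let $\partial_j\Psi=\Psi|_{x_j=1}-\Psi|_{x_j=0}$. Let $P\Psi(x)=\E_x\Psi(y)$, where $y$ is the state that follows $x$.

(i) {\it One time step.} Fix $x$ and put $V_i=(1-x_i)\E_x\partial_i\Psi(y)$. We claim that for each resting node $j$,
\begin{equation}\label{onestep}
\partial_jP\Psi(x)=-G_jV_j+\sum_iA_{ij}(1-G_i)V_i+r_j,
\end{equation}
where
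\begin{equation}\label{bessel}
\sum_iG_i(1-G_i)V_i^2\le\Var_x\Psi(y),\qquad\sum_{j:\,x_j=0}r_j^2\le Ca\Var_x\Psi(y).
\end{equation}
Only resting nodes have random successors, so we restrict all indices to them. Let $\chi_i=(y_i-G_i)/\sqrt{G_i(1-G_i)}$. The products $\prod_{i\in S}\chi_i$ form the usual orthonormal basis for a product measure \cite{OD}. The coefficients $\hat\Psi_S$ of $\Psi$ satisfy $\sum_{S\ne\emptyset}\hat\Psi_S^2=\Var_x\Psi(y)$ and $\hat\Psi_{\{i\}}=\sqrt{G_i(1-G_i)}\,V_i$. This gives the first inequality.

Changing $x_j$ to one forces $y_j=0$ and raises the probability that $y_i=1$ by $A_{ij}(1-G_i)$. The new law of $y$ has density $\prod_i(1+\theta_{ij}\chi_i)$ relative to the old one, where
\[
\theta_{jj}=-\sqrt{G_j/(1-G_j)},\qquad\theta_{ij}=A_{ij}\sqrt{(1-G_i)/G_i}\quad(i\ne j).
\]
Therefore $\partial_jP\Psi(x)=\sum_{S\ne\emptyset}\hat\Psi_S\prod_{i\in S}\theta_{ij}$. The singletons give the explicit terms of Eq.~(\ref{onestep}), and $r_j$ is the sum over $|S|\ge2$. It suffices to show that the Gram matrix $\Theta_{jk}=\sum_{|S|\ge2}\prod_{i\in S}\theta_{ij}\theta_{ik}$ has norm at most $Ca$. Its diagonal satisfies
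\[
\Theta_{jj}\le(1+\theta_{jj}^2)\Big[\exp\Big(\sum_{i\ne j}\theta_{ij}^2\Big)-1\Big]\le Ca .
\]
For $j\ne k$ let $\zeta_{jk}=\sum_i|\theta_{ij}\theta_{ik}|\le C[A_{jk}+A_{kj}+(A^\top A)_{jk}]$. Then $\zeta_{jk}\le Ca$, $\sum_{k\ne j}\zeta_{jk}\le C$, and $|\Theta_{jk}|\le e^{\zeta_{jk}}-1-\zeta_{jk}\le Ca\,\zeta_{jk}$. Every absolute row sum of the symmetric matrix $\Theta$ is thus at most $Ca$, which proves the claim.

(ii) {\it Concentration.} Let $\mathcal E_t(\Psi)=\sum_j\E[(1-x_j^t)(\partial_j\Psi(x^t))^2]$. Step (i) and the Efron-Stein inequality for product measures, $\Var_x\Psi(y)\le\sum_jq_j(1-q_j)\E_x(\partial_j\Psi)^2$, give
\begin{equation}\label{dirichlet}
\mathcal E_{t-1}(P\Psi)\le C\,\E\Var[\Psi(x^t)\mid x^{t-1}]\le C\,\mathcal E_t(\Psi).
\end{equation}
Since $\Var\Psi(x^t)=\sum_{s=1}^t\E\Var[P^{t-s}\Psi(x^s)\mid x^{s-1}]$, it follows that for $t\le T$ and every vector $z$,
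\begin{equation}\label{poincare}
\Var\Psi(x^t)\le C\,\mathcal E_t(\Psi),\qquad\Var(z\cdot x^t)\le C\|z\|^2 .
\end{equation}
In particular $\Var(Ax^t)_i\le Ca$. Moreover $|G_i^t-g_i^t|\le|(Ax^{t-1}-Ap^{t-1})_i|+Ca$ and $\E x_i^t=\E[(1-x_i^{t-1})G_i^t]$. Induction on $t$ yields
\begin{equation}\label{conc}
\|G_i^t-g_i^t\|_2+|\E x_i^t-p_i^t|\le C\sqrt a .
\end{equation}

(iii) {\it Removing one node.} Let $Z$ be a function of $(x_i^t)_{i\ne j}$. We claim that there is a number $\bar Z$ such that, for both $s=t-1$ and $s=t$,
\begin{equation}\label{cavity}
\big|\E[(1-x_j^s)Z]-(1-p_j^s)\bar Z\big|^2\le Ca\,\E[(1-x_j^t)Z^2].
\end{equation}
Realize the dynamics as $x_i^n=(1-x_i^{n-1})U_i^n$, where, given the past, the $U_i^n$ are independent Bernoulli variables with means $G_i^n$. Let $\mathbb P$ be the law of the array $U$ up to time $t$. Let $\mathbb Q$ be its law when $U_j^n$ has mean $g_j^n$ and node $j$ is omitted from all products in Eq.~(\ref{model}). Under $\mathbb Q$, node $j$ is independent of the others and $\E_{\mathbb Q}x_j^n=p_j^n$.

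At each time, the density $\ell=d\mathbb P/d\mathbb Q$ has a factor $e^{O(1)}$ from node $j$ and a factor $e^{O(A_{ij})}$ from each other node $i$. Hence $1/C\le\ell\le C$. The chain rule for relative entropy and Eq.~(\ref{conc}) give
\[
\E_{\mathbb Q}(\ell-1)^2\le C\,\E_{\mathbb Q}[\ell\ln\ell-\ell+1]\le C\sum_{n\le t}\Big(\|G_j^n-g_j^n\|_2^2+\sum_iA_{ij}^2\Big)\le Ca .
\]
Take $\bar Z=\E_{\mathbb Q}Z$. By Cauchy-Schwarz, the left side of Eq.~(\ref{cavity}) is at most $Ca\,\E_{\mathbb Q}Z^2$. The claim follows because $(1-p_j^t)\E_{\mathbb Q}Z^2=\E_{\mathbb Q}[(1-x_j^t)Z^2]\le C\,\E[(1-x_j^t)Z^2]$.

(iv) {\it The backward equation.} Let $\Phi$ be any function of the state, with $\Var\Phi(x^T)=\sigma^2$, and let $\Phi_t=P^{T-t}\Phi$. Let $V^t$ be the vector of step (i) for $\Psi=\Phi_t$ and $x=x^{t-1}$, and define
\[
w_i^t=\frac{\E V_i^t}{1-p_i^{t-1}}=\frac{\E[(1-x_i^{t-1})\,\partial_i\Phi_t(x^t)]}{1-p_i^{t-1}} .
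\]
By Eqs.~(\ref{bessel}) and (\ref{dirichlet}), $\E\|V^t\|^2\le C\sigma^2$ for $t\le T$, and $\mathcal E_t(\Phi_t)\le C\sigma^2$ for $t<T$. Write $\simeq$ between vectors, indexed by $j$, whose difference has norm at most $C\sqrt a\,\sigma$. For $1\le t<T$, the two cases of Eq.~(\ref{cavity}) with $Z=\partial_j\Phi_t(x^t)$ give
\[
(1-p_j^t)w_j^t\simeq\E[(1-x_j^t)\,\partial_j\Phi_t(x^t)].
\]
Insert Eq.~(\ref{onestep}) with $\Psi=\Phi_{t+1}$. The remainder is negligible by Eq.~(\ref{bessel}). Replacing $G_i^{t+1}$ by $g_i^{t+1}$ changes an expectation containing $V_i^{t+1}$ by at most $C\sqrt a\,\|V_i^{t+1}\|_2$. Therefore
\[
(1-p_j^t)w_j^t\simeq-g_j^{t+1}\E V_j^{t+1}+\sum_iA_{ij}(1-g_i^{t+1})\,\E[(1-x_j^t)V_i^{t+1}].
\]
By duality, Eq.~(\ref{poincare}) implies $\sum_j\Cov(x_j^t,Z)^2\le C\Var Z$ for every random variable $Z$. Since $\sum_iA_{ij}^2\le aD$,
\[
\sum_j\Big(\sum_iA_{ij}|\Cov(x_j^t,V_i^{t+1})|\Big)^2\le aD\sum_{i,j}\Cov(x_j^t,V_i^{t+1})^2\le Ca\sigma^2 .
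\]
With Eq.~(\ref{conc}), this allows us to replace $1-x_j^t$ by $1-p_j^t$. Dividing by that factor,
\begin{equation}\label{adjoint}
w^t\simeq M_{t+1}^\top w^{t+1}.
\end{equation}

(v) {\it Upper bound on $J_T$.} We have $\partial_hq_i=(1-x_i)(1-G_i)$. Differentiate each of the $T$ transitions with $\Phi$ held fixed, and use Eqs.~(\ref{conc}), (\ref{adjoint}) and (\ref{lna}):
\begin{equation}\label{signal}
\partial_h\E\Phi(x^T)=\sum_{t,i}\E[(1-G_i^t)V_i^t]=\sum_tb^t\cdot w^t+O(\sqrt{aN}\sigma)=\phi_T\cdot w^T+O(\sqrt{aN}\sigma).
\end{equation}
Since $V_i^t$ vanishes when $x_i^{t-1}=1$, Cauchy-Schwarz gives
\[
(\E V_i^t)^2\le\E\big[G_i^t(1-G_i^t)(V_i^t)^2\big]\ \E\Big[\frac{1-x_i^{t-1}}{G_i^t(1-G_i^t)}\Big].
\]
Evaluate the last factor by Eq.~(\ref{conc}), and sum using Eq.~(\ref{bessel}). This gives $\sum_{t,i}b_i^tg_i^t(w_i^t)^2\le(1+C\sqrt a)\sigma^2$. By Eqs.~(\ref{adjoint}) and (\ref{lna}), $w^T\cdot\Sigma_Tw^T\le(1+C\sqrt a)\sigma^2$. Since $\hat J_T\le C$, Eq.~(\ref{signal}) now implies
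\[
|\partial_h\E\Phi(x^T)|\le\sigma\sqrt N\,\big(\hat J_T^{1/2}+C\sqrt a\big).
\]
Choose $\Phi=\partial_h\ln\mathbb P_h$ at the given stimulus. Then the left side and $\sigma^2$ both equal $NJ_T$, so $J_T^{1/2}\le\hat J_T^{1/2}+C\sqrt a$.

(vi) {\it Lower bound on $J_T$.} For a linear readout we claim that
\begin{equation}\label{linear}
\partial_h\E(z\cdot x^T)=\phi_T\cdot z+O(\sqrt{aN}\|z\|),\qquad\Var(z\cdot x^t)=z\cdot\Sigma_tz+O(\sqrt a\|z\|^2).
\end{equation}
The first relation is Eq.~(\ref{signal}), since here $\sigma\le C\|z\|$ and $w_i^T=z_i[1+O(\sqrt a)]$. For the second, conditioning on $x^{t-1}$ gives
\[
\Var(z\cdot x^t)=\sum_iz_i^2[b_i^tg_i^t+O(\sqrt a)]+\Var[z\cdot q(x^{t-1})].
\]
Write $z\cdot q(x)=(M_t^\top z)\cdot x+R(x)$. When $x_j=0$,
\[
\partial_jR=-z_j(G_j-g_j^t)-\sum_iA_{ij}z_i\big[(1-x_i)(G_i-g_i^t)+(1-g_i^t)(x_i-p_i^{t-1})\big].
\]
By Eqs.~(\ref{poincare}) and (\ref{conc}), the right side at $x=x^{t-1}$ has $\|\cdot\|_2$ norm at most
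\[
C\sqrt a\Big(|z_j|+\sum_iA_{ij}|z_i|\Big)+C\Big(\sum_iA_{ij}^2z_i^2\Big)^{1/2}.
\]
Thus $\Var R(x^{t-1})\le C\mathcal E_{t-1}(R)\le Ca\|z\|^2$, and the second relation follows by induction on $t$. Now apply the Cram\'er-Rao inequality, $(\partial_h\E\Phi)^2\le NJ_T\Var\Phi$, with $z=\Sigma_T^{-1}\phi_T$. Since $\|z\|^2\le CN\hat J_T$, it gives $J_T^{1/2}\ge\hat J_T^{1/2}-C\sqrt a$. This proves Eq.~(\ref{exact}).

(vii) {\it Mutual information.} Equation~(\ref{MI}) has the form known for independent neurons \cite{BN}. We verify it for our dependent nodes. By hypothesis $\hat J_T\ge\av{\phi_T}^2/\|\Sigma_T\|\ge1/C$. The $h$-derivatives of $\phi_T/\sqrt N$, $\Sigma_T$ and $\hat J_T$ are bounded by $C$ in norm.

For the upper bound we follow Efroimovich \cite{Efr}, using the variable $\tau=\int^h\hat J_T^{1/2}$. The Fisher information of the posterior density of $\tau$, averaged over $x^T$, is the sum of that of the prior and the mean Fisher information of the data. By Eq.~(\ref{exact}) it equals $N[1+o(1)]$. Stam's inequality \cite{Stam} states that a density with Fisher information $\mathcal F$ has entropy at least $\frac12\log_2(2\pi e/\mathcal F)$. With Jensen's inequality, $\mathcal S(\tau\mid x^T)\ge\frac12\log_2(2\pi e/N)-o(1)$. Since $\mathcal S(\tau)=\mathcal S(h)+\frac12\int\nu\log_2\hat J_T$, this is the upper bound in Eq.~(\ref{MI}).

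For the lower bound, divide $\mathcal H$ into cells of small length $\delta$. By Eq.~(\ref{linear}), the fraction of excited nodes has variance $O(1/N)$, and its mean has slope at least $c_0/2$ for small $a$. It therefore identifies the cell of $h$ with probability tending to one. By Fano's inequality, the entropy of the cell given $x^T$ is $o(1)$. In a cell with center $h_k$, use $z=\Sigma_T^{-1}\phi_T$ evaluated at $h_k$. Throughout the cell, the variance of $z\cdot x^T$ and the slope of its mean are both $N[\hat J_T(h_k)+O(\delta+\sqrt a)]$. Clipping $z\cdot x^T$ to the range of its mean and inverting estimates $h$ with mean square error at most $[1+O(\delta+\sqrt a)]/[N\hat J_T(h_k)]$. Because the Gaussian maximizes entropy at fixed variance,
\[
\mathcal S(h\mid x^T)\le\frac12\int\nu\log_2\frac{2\pi e}{N\hat J_T}\,dh+O(\delta)+o(1).
\]
Letting $\delta\to0$ completes the proof of Theorem 1. \hfill$\square$

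\medskip
It remains to ask whether $\lambda$ still predicts the information when the topology is heterogeneous or directed. By Eq.~(\ref{weak}), for weak stimuli this is a question about $\gamma_T$. Replacing each node by $n$ copies and dividing the weights by $n$ preserves the degrees, $\lambda$ and $\gamma_T$. Every example can therefore be realized with arbitrarily weak links.

\medskip\noindent{\bf Theorem 4.} {\it (a) Let $A$ be a fixed primitive matrix with $\lambda=1$ and right and left Perron vectors $u$ and $v$. Then
\begin{equation}\label{moments}
\lim_{T\to\infty}\gamma_T=\frac{2\av v\av{uv}}{\av{uv^2}} .
\end{equation}
This limit can be arbitrarily close to zero for undirected networks. (b) Every network has $\gamma_T\le T$. The supremum of $\gamma_T$ over directed networks with $\lambda=0$, with $D$ unrestricted, equals $T$.}

\medskip\noindent{\it Proof.} (a) Here constants may depend on $A$, and $o(\cdot)$ refers to $T\to\infty$. By the Perron-Frobenius theorem, $\mu_t=t\,u\av v/\av{uv}+O(1)$. Write $w=\alpha v+w'$ with $\av{uw'}=0$. Then $w_k=\alpha v+O(\rho^k\|w'\|)$ for some $\rho<1$. The term $k=0$ of $Q=Q(w)$ shows that $\|w'\|^2=O(Q/T)$, so $\sum_k\av{w_k}=\alpha T\av v+o(\sqrt Q)$. Keeping only the terms $k\ge\sqrt T$ and using the triangle inequality,
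\[
\sqrt Q\ge[1-o(1)]\,|\alpha|\,T\Big(\frac{\av v\av{uv^2}}{2\av{uv}}\Big)^{1/2}-o(\sqrt Q).
\]
This gives the upper bound in Eq.~(\ref{moments}), and $w=v$ attains it in the limit.

For the last assertion, take any positive vector $u$ and three copies of its index set. Join nodes $i$ and $j$ in different copies with weight $u_iu_j/(2\|u\|^2)$. This network is undirected and primitive, with $\lambda=1$ and Perron vector $u$ on each copy. Let $u_i=n$ on a fraction $n^{-2}$ of the nodes and $u_i=1$ elsewhere. Then $2\av u\av{u^2}/\av{u^3}\sim4/n$.

(b) The bound follows from $\mu_t\ge\one$ and Cauchy-Schwarz. To approach it we use an amplifying delay line, as in Ref.~\cite{GHS}. Layers $1,\dots,T-1$ each hold a fraction $\epsilon$ of the nodes, and layer $0$ holds the remaining fraction $f=1-(T-1)\epsilon\ge\epsilon$. Each node of layer $k\ge1$ receives total weight $D\ge2$, spread evenly over layer $k-1$. There are no cycles, so $\lambda=0$. Let $w=1$ on layer $0$ and $w=f/(\epsilon D^k)$ on layer $k\ge1$. Then $w_l$ equals $w$ on layers $0,\dots,T-1-l$ and vanishes elsewhere. Also $\mu_t=1$ on layer $0$ and $\mu_t\le2D^k$ on layer $k$. Hence $\sum_l\av{w_l}\ge Tf$ and $Q(w)\le T[1+4/(\epsilon D)]$. Letting $D\to\infty$ and then $\epsilon\to0$ gives $\gamma_T\to T$. \hfill$\square$

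\medskip
Equation~(\ref{moments}) is the counterpart for information of the formula for peak dynamic range in Ref.~\cite{LSR}. It shows that tuning a sufficiently heterogeneous network to $\lambda=1$ can be worse than removing all of its links. Part (b) shows that a directed network can come arbitrarily close to a gain of $\frac12\log_2T$ bits, so the symmetry assumption in Theorem 2 is necessary. The assumption of weak links is necessary too. In disjoint pairs joined with weight one, a single excitation bounces forever. A pair is then active at time $T$ with probability $2T\eta+O(\eta^2)$, and its Fisher information is asymptotically $T$ times the uncoupled value.

In conclusion, we have found the mutual information between a stimulus and the state of a two-state excitable network with many weak links and bounded weighted degrees. For weak stimuli of fixed duration, the prediction of Ref.~\cite{LSR} holds as a global optimum: among undirected networks, the homogeneous ones with $\lambda=1$ are the most informative. It fails as a rule for tuning a given heterogeneous network, and it fails for directed networks. The advantage of an undirected network is at most half a bit, both for weak stimuli of fixed duration and for sustained stimuli under which it relaxes. Our bounds take the limit of weak links first. They do not cover nonlinear transients, supercritical networks that fail to relax, or additional refractory states. They also compare networks that are observed in full, and amplification may help much more when the readout is noisy or local \cite{Aziz,Wang}. Within this scope, the wide dynamic range of a critical undirected network comes with very little added information, and larger gains require directed connections.

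\end{document}
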